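# Negative curvature can save a doubly exponential number of modified Newton iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many iterations a linesearch method can save by using directions of negative curvature. We exhibit a polynomial of degree six in $n$ variables, all of whose second-order critical points are global minimizers, on which backtracking modified Newton methods need more than $2^{2^n}$ iterations to come within $1/2$ of the optimal value. The bound holds in exact arithmetic, for Armijo constants below $1/2$, from every point of a small ball whose radius does not depend on $n$. It covers the Gill–Murray factorization and the reflection or truncation of eigenvalues, and a matching upper bound is proved for a regularized variant. From most points of the same ball, steepest descent with a small fixed step needs only $2^{O(n)}$ iterations. The adapted curvilinear search of Olivares, Moguerza and Prieto needs $O(n)$, given unit directions of negative curvature and the standard sufficiency conditions on both directions.

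*Keywords:* Newton's method; Negative curvature; Saddle points; Iteration complexity

## 1. Introduction

We are interested in linesearch methods for the problem $\min_x f(x)$, where $f:\mathbb R^n\to\mathbb R$ is smooth and nonconvex. A modified Newton method replaces the Hessian by a positive definite matrix and searches along the resulting direction. McCormick [8] and Moré and Sorensen [9] added a direction of negative curvature and searched along a curve, while Gould et al. [7] selected one of the two directions. The adapted curvilinear search (ACS) of Olivares, Moguerza and Prieto [10] chooses among the two lines and the curve.

In the experiments of [10, Fig. 1], the number of iterations saved over the modified Newton method (MN) tends to grow with the number of curvilinear searches performed. This suggests a question: how large can the saving be, compared with the number of such searches? We show that it can be doubly exponential. The example is

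$$f(x)=\sum_{i=1}^n(1-\xi_i^2)^2(1+3\xi_{i+1}^2),\qquad x=(\xi_1,\dots,\xi_n),\quad \xi_{n+1}=0, \tag{1}$$

with initial points in a fixed small ball around the saddle point at the origin.

The closest earlier work is that of Du et al. [4], who proved that gradient descent can need exponential time to pass a chain of saddle points. Zuo [14] gave a planar version. The function in [4] is assembled from quadratics and splines, and each escape time is at least a constant multiple of the preceding one. We borrow its arrangement of saddle points.

Newton directions have been proposed as a remedy for slow escape. Paternain et al. [11] showed that taking absolute values of the Hessian eigenvalues gives a local escape rate independent of the conditioning. Their global guarantee uses random perturbations, and that of Simpson and Becker [13] uses perturbations along negative curvature. The lower bounds for Newton's method of Cartis et al. [2] concern first-order criticality and are polynomial in the inverse tolerance. We know of no earlier superexponential lower bound on the time that modified Newton methods take to pass saddle points.

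On (1), each escape time of MN is roughly the *square* of the preceding one. Informally, near the $j$th saddle point a step doubles $\xi_j$ and multiplies $\xi_{j+1}$ by about $12\xi_j^2$. An escape lasting $T$ steps therefore reduces $\xi_{j+1}$ by a factor of about $2^{-T^2}$, and $\xi_{j+1}$ is the variable needed to leave the next saddle point. The delay is caused by the accuracy of the Newton step on the convex part of the problem.

Section 2 collects the definitions and the properties of the directions. Section 3 proves the lower bound, and Section 4 examines its sharpness. Section 5 analyzes ACS, Section 6 compares both methods with steepest descent, and Section 7 gives some conclusions.

## 2. Basic definitions and search directions

We write $g=\nabla f$ and $H=\nabla^2f$. The index $k$ counts iterations, while $i,j,l$ refer to components. The letters $c,C$ denote positive constants that may change from line to line. All constants may depend on the parameters of the algorithms, but never on $n$, $j$, $k$ or $x_0$. Arithmetic is exact.

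Fix $\gamma\in(0,1/2)$ and $\zeta\in(0,1)$. Given directions $(s,d)$ at $x$, the next iterate is $x^+=x+\alpha^2s+\alpha d$, where $\alpha$ is the first of $1,\zeta,\zeta^2,\dots$ such that

$$f(x+\alpha^2s+\alpha d)\le f(x)+\gamma\Big[\alpha g^Td+\alpha^2\big(g^Ts+\tfrac12d^THd\big)\Big]. \tag{2}$$

This is the backtracking search of [10]. The cost of a run is measured by

$$N=\inf\{k: f(x_k)\le 1/2\}.$$

### 2.1. The objective function

Put $u_i=\xi_i^2$, $e_i=1-u_i$ and $e_0=0$. The Hessian of (1) is tridiagonal, and

$$\begin{aligned} g_i&=a_i\xi_i, & a_i&=6e_{i-1}^2-4e_i(1+3u_{i+1}),\\ H_{ii}&=a_i+8u_i(1+3u_{i+1}),\qquad & b_i&:=H_{i,i+1}=-24\,\xi_i\xi_{i+1}e_i. \end{aligned} \tag{3}$$

Each entry involves at most three variables. Hence, if $\|x\|_\infty,\|y\|_\infty\le R$ and $R\ge1$,

$$\|H(x)\|\le CR^4,\qquad \|H(x)-H(y)\|\le CR^3\|x-y\|. \tag{4}$$

The level sets of $f$ are compact, and its minimum value $0$ is attained at the points $(\pm1,\dots,\pm1)$.

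**Lemma 1.** *Let $\|g(x)\|\le1/10$, and let $j\le n+1$ be the first index with $u_j<1/2$. Then $\sum_{i<j}e_i^2\le\|g\|^2/4$. If $j=n+1$, then $f(x)\le1/50$. If $j\le n$, then*

$$|\xi_j|\le\|g\|/3,\qquad a_j\le-3,\qquad H_{jj}\le-3 .$$

**Proof.** For $i<j$ we have $|a_i|\le\sqrt2|g_i|$, so $4|e_i|\le6e_{i-1}^2+\sqrt2|g_i|$. Induction gives $|e_i|\le1/20$, and therefore

$$|e_i|\le\tfrac3{40}|e_{i-1}|+\tfrac{\sqrt2}4|g_i|.$$

Taking Euclidean norms proves the first claim. The first $j-1$ terms of (1) then add up to at most $4.15/400<1/50$.

If $j\le n$, then $a_j\le6/400-2$, so $|\xi_j|\le0.051$. Substitution in (3) gives $a_j\le-3$ and $H_{jj}\le-3$, and thus $|\xi_j|\le|g_j|/3$. □

It follows that every second-order critical point is a global minimizer. Moreover, every iterate with $k<N$ satisfies $\|g\|>1/10$ or $\lambda_{\min}(H)\le-3$.

For $1\le j\le n+1$, let $\Sigma_j$ be the set of points with $|\xi_i|=1$ for $i<j$ and $\xi_i=0$ for $i\ge j$. At these points $g=0$, $f=n-j+1$ and $H$ is diagonal. For $j\le n$, its entries are $H_{jj}=-4$ and $H_{ii}\ge2$ for $i\ne j$. Define

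$$w_j^2=\sum_{i<j}(|\xi_i|-1)^2,\qquad z_j^2=\sum_{i\ge j}\xi_i^2,\qquad D_j^2=w_j^2+z_j^2,\qquad \varphi_j=f-(n-j+1),$$

so that $D_j$ is the distance to $\Sigma_j$. Let $F_j$ be the sum of the first $j$ terms of (1). Since the $i$th term is at least $1-2u_i$,

$$w_j^2\le\sum_{i<j}e_i^2\le F_{j-1}\le\varphi_j+2z_j^2. \tag{5}$$

For $1\le j\le n$, *stage $j$* is the set

$$S_j=\{x:\ z_{j+1}\le1/10,\ -1/2<\varphi_j\le1/2\}.$$

**Lemma 2.** *On $S_j$ we have $\|x\|_\infty\le3/2$, $D_j\le2$, and*

$$D_j/20\le\|g\|\le CD_j,\qquad \varphi_j\le CD_j^2,\qquad \|b\|\le C(w_l+z_{l+1})\quad(1\le l\le n). \tag{6}$$

*In particular, $\|b\|\le CD_j$.*

**Proof.** Inequality (5) with index $j+1$ gives $\sum_{i\le j}e_i^2\le F_j\le1.52$. This implies $\|x\|_\infty\le3/2$ and $D_j^2\le1.52+2.25+0.01<4$. The upper bounds in (6) follow from (3), (4) and Taylor's theorem at a nearest point of $\Sigma_j$.

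For the lower bound on $\|g\|$ we may assume $\|g\|\le1/10$. Let $l\le j+1$ be the first index with $u_l<1/2$, and apply Lemma 1.

If $l=j+1$, then $F_j\le1/50$, and the remaining terms add up to at most $n-j+3z_{j+1}^2$. This contradicts $\varphi_j>-1/2$. If $l<j$, then $e_l^2\ge0.99$, and

$$F_j\ge0.99(1+3u_{l+1})+(1-u_{l+1})^2\ge1.99,$$

again a contradiction.

Thus $l=j$, so $w_j\le\|g\|/2$ and $|\xi_j|\le\|g\|/3$. For $i>j$ we have $a_i\ge6(0.99)^2-4(1.03)>1$, so $z_{j+1}\le\|g\|$. Hence $D_j\le2\|g\|$. □

### 2.2. The modified Newton direction

Algorithm MN takes $d=0$ and

$$Ms=-g,\qquad M=H+E, \tag{7}$$

with $E$ symmetric. Writing $t=\alpha^2$, condition (2) becomes Armijo's rule for $x^+=x+ts$. We assume that there are constants $\mu,\kappa>0$ and $p\in(0,1]$ such that, whenever $x\in S_j$:

**C1.** $E\succeq0$ and $\mu I\preceq M\preceq\kappa I$.

**C2.** $\|E_{\ge l,<l}\|\le\kappa z_l$ for $l=j,j+1$.

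**C3.** $\|E_{>j,>j}\|\le\kappa D_j^p$.

Here subscripts select blocks of rows and columns. Condition C2 is automatic for diagonal $E$. Condition C3 says that the modification of a safely positive definite block vanishes at the saddle point.

Fix $\delta\in(0,1]$. The factorization of Gill and Murray [5,6] performs symmetric elimination on $H$, and we allow any pivot order. When index $i$ is eliminated, let $h_i$ be its current diagonal entry and $\theta_i$ the largest modulus of the other current entries of its column. The pivot and the diagonal modification are

$$\Delta_i=\max(\delta,\ |h_i|,\ \theta_i^2/\beta^2),\qquad E_{ii}=\Delta_i-h_i, \tag{8}$$

where $\beta$ may depend on $x$ but is at least a constant $\beta_0>0$.

**Lemma 3.** *Conditions C1–C3 hold with $p=1$ for*

*(a) the Gill–Murray factorization;*

*(b) the matrices obtained by replacing each eigenvalue $\lambda$ of $H$ by $\max(|\lambda|,\delta)$, or each by $\max(\lambda,\delta)$.*

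*They hold with exponent $p$ and the same $\mu$ if $\sigma\|g\|^pI$ is added to $M$, for fixed $\sigma\ge0$ and $p\in(0,1]$.*

**Proof.** Once C1 holds, $E$ is bounded, so C3 needs to be checked only for small $D_j$.

(a) During the elimination, only consecutive remaining indices $i<l$ are coupled. By induction, the modulus of their entry is

$$\frac{\prod_{m=i}^{l-1}|b_m|}{\prod_{m=i+1}^{l-1}\Delta_m}\le\delta\prod_{m=i}^{l-1}\frac{|b_m|}{\delta}.$$

The squares of these bounds, summed over all pairs $i<l$, add up to at most

$$W:=\delta^2\Big(\prod_m(1+b_m^2/\delta^2)-1\Big)\le\delta^2\big(\exp(\|b\|^2/\delta^2)-1\big)\le C\|b\|^2 .$$

Each pair yields at most one multiplier. Writing the unit triangular factor as $L=I+Y$, we obtain

$$\|Y\|_F^2\le W/\delta^2,\qquad\theta_i^2\le W,\qquad|h_i-H_{ii}|\le W/\delta. \tag{9}$$

So the pivots and $E$ are bounded, and $E\succeq0$.

The eigenvalues $\nu_i$ of $LL^T$ have product $1$ and sum $n+\|Y\|_F^2$. Hence $\sum_i(\nu_i-1-\log\nu_i)=\|Y\|_F^2$. Every term is nonnegative, so $\nu_i\ge\exp(-1-\|Y\|_F^2)$. Since $\Delta_i\ge\delta$, this proves C1.

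If $D_j$ is below a suitable constant, (9) gives $h_i\ge1$ and $\theta_i^2/\beta^2\le1$ for $i\ne j$. Therefore

$$E_{ii}=0\qquad(i\ne j), \tag{10}$$

which proves C3.

(b) Condition C1 is clear. We have $E=\chi(H)$, where $\chi$ is $2$-Lipschitz and vanishes on $[1,\infty)$. We use the standard inequality $\|\chi(A)-\chi(B)\|_F\le2\|A-B\|_F$ for symmetric matrices [1]. It follows by comparing entries, with an eigenbasis of $A$ on the left and one of $B$ on the right.

Take $A=H$, and let $B$ be $H$ with $b_{l-1}$ replaced by zero. Then $\chi(B)$ is block diagonal and $|b_{l-1}|\le Cz_l$, which gives C2. For $l=j+1$ and small $D_j$, the trailing block of $\chi(B)$ is zero, which gives C3.

The last statement follows from $\|g\|\le CD_j\le C$. □

## 3. A lower bound for the modified Newton algorithm

We assume C1–C3 throughout this section, and begin with a single iteration.

**Lemma 4.** *There are constants $K\ge2$ and $c,\eta>0$ such that, for $x\in S_j$:*

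*(a) $f(x^+)\le f(x)-cD_j(x)^2$;*

*(b) $z_l(x^+)\le Kz_l(x)$ for $l=j,j+1$;*

*(c) if $D_j(x)\le\eta$, then $t=1$ and $z_{j+1}(x^+)\le KD_j(x)^pz_{j+1}(x)\le z_{j+1}(x)$.*

**Proof.** By C1 and Lemma 2, $\|s\|\le CD_j\le C$. Thus (4) applies to all trial points with a constant $R$.

(a) We have $f(x+ts)\le f(x)+tg^Ts+Ct^2\|s\|^2$ and $-g^Ts\ge\mu\|s\|^2$. So the accepted $t$ is bounded below by a constant. The claim follows from $-g^Ts\ge\|g\|^2/\kappa$ and (6).

(b) The last rows of (7) read

$$M_{\ge l,\ge l}\,s_{\ge l}=-g_{\ge l}-M_{\ge l,<l}\,s_{<l}.$$

By (3) and C2, both $\|g_{\ge l}\|$ and $\|M_{\ge l,<l}\|$ are at most $Cz_l$. Since $M_{\ge l,\ge l}\succeq\mu I$, we get $\|s_{\ge l}\|\le Cz_l$.

(c) From $s^THs\le s^TMs=-g^Ts$ we obtain

$$f(x+s)\le f(x)+\tfrac12g^Ts+C\|s\|^3.$$

As $\gamma<1/2$, the unit step is accepted when $D_j$ is small. Then

$$M_{>j,>j}\,x^+_{>j}=E_{>j,>j}\,x_{>j}+\big(H_{>j,>j}\,x_{>j}-g_{>j}\big)-M_{>j,\le j}\,s_{\le j}.$$

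By C3, (3) and C2, the three terms have norms at most $\kappa D_j^pz_{j+1}$, $Cz_{j+1}^3$ and $CD_jz_{j+1}$. Since $z_{j+1}\le D_j$, this gives the first inequality. The second holds once $K\eta^p\le1$. □

The lemma remains true if $K$ is increased and $\eta$ is decreased so that $K\eta^p\le1$. Call an iteration from $x\in S_j$ *near* if $D_j(x)\le\eta$, and *far* otherwise. The values of $f$ on $S_j$ lie in an interval of length one. By part (a), each stage therefore contains at most $J:=1+1/(c\eta^2)$ far iterations.

The next lemma contains the squaring mechanism. Put $T(\ell)=\lfloor\ell/(2\log K)\rfloor$.

**Lemma 5.** *There are constants $\ell_*,c>0$ with the following property. Suppose that $x_\tau\in S_j$ and $z_j(x_\tau)\le\exp(-\ell)$, with $\ell\ge\ell_*$. Then $x_\tau,\dots,x_{\tau+T(\ell)}\in S_j$. If $x_{\tau'}$ is the first later iterate outside $S_j$, then $\varphi_j(x_{\tau'})\le-1/2$ and, when $j<n$,*

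$$x_{\tau'}\in S_{j+1},\qquad z_{j+1}(x_{\tau'})\le\exp(-c\ell^2).$$

**Proof.** We take $\ell_*$ large enough for each of the estimates below. Only far iterations can increase $z_{j+1}$. Hence, up to and including the first iterate outside $S_j$,

$$z_{j+1}(x_k)\le K^J\exp(-\ell)\le1/10. \tag{11}$$

So the iterates can leave $S_j$ only by reaching $\varphi_j\le-1/2$. At that moment $\varphi_{j+1}\le1/2$, while (5) gives $\varphi_{j+1}\ge-2z_{j+1}^2>-1/2$. Thus $x_{\tau'}\in S_{j+1}$ if $j<n$.

Let $T=T(\ell)$. By induction on $m\le T$, Lemma 4(b) gives

$$z_j(x_{\tau+m})\le K^m\exp(-\ell)\le\exp(-\ell/2), \tag{12}$$

and $x_{\tau+m}\in S_j$ because $\varphi_j\ge-2z_j^2$.

Lemma 4(a) and $\varphi_j\le CD_j^2$ show that each of these iterations multiplies $\max(\varphi_j,0)$ by at most a constant $q\in(0,1)$. By (5), $D_j^2\le\varphi_j+3z_j^2$, and so

$$D_j(x_{\tau+m})^2\le q^m+3\exp(-\ell)\qquad(0\le m\le T). \tag{13}$$

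For $T/2\le m<T$ it follows that $D_j(x_{\tau+m})\le\exp(-c'\ell)\le\eta$, with a constant $c'>0$. Applying Lemma 4(c) to these iterations,

$$z_{j+1}(x_{\tau'})\le K^J\exp(-\ell)\,\big(K\exp(-c'p\ell)\big)^{T/2-1}\le\exp(-c\ell^2).\qquad\square$$

**Theorem 1.** *Let MN satisfy C1–C3 and use the search (2). There are constants $r,c>0$, independent of $n$, with $c\log(1/r)\ge4$, such that the following holds for the function (1). If $0<\|x_0\|\le r$ and $1\le j\le n$, then*

$$f(x_k)>n-j+\tfrac12\qquad\text{for all }k\le\Big(c\log\frac1{\|x_0\|}\Big)^{2^{j-1}}.$$

*In particular,*

$$N>\Big(c\log\frac1{\|x_0\|}\Big)^{2^{n-1}}\ge2^{2^n}. \tag{14}$$

**Proof.** Take $c$ from Lemma 5, reduced so that $c\le1/(4\log K)$. Choose $r\le1/10$ with $\log(1/r)\ge\max(\ell_*,4/c)$. Since $|f(x_0)-n|\le3\|x_0\|^2$, we have $x_0\in S_1$.

Set $\ell_1=\log(1/\|x_0\|)$ and $\ell_{j+1}=c\ell_j^2$. This sequence increases, and $c\ell_j=(c\ell_1)^{2^{j-1}}$. By Lemma 5 the stages are visited in order. If stage $j$ is entered at iteration $\tau_j$, then $z_j(x_{\tau_j})\le\exp(-\ell_j)$. The iterates are then still in $S_j$ at iteration $\tau_j+T(\ell_j)\ge c\ell_j$, and the claim follows because $f(x_k)$ is nonincreasing. If stage $j$ is never entered, the inequality holds for all $k$. □

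For $x_0=0$ the method does not move, so $N>2^{2^n}$ on the whole ball.

## 4. Upper bounds for the modified Newton algorithm

Theorem 1 does not exclude $N=\infty$. We show that its exponent $2^{n-1}$ is exact for a regularized Gill–Murray method, and that $N$ is almost always finite for the unregularized one. The radius $r$ may be reduced, independently of $n$. Let $\omega$ denote the smallest modulus of a component of $x_0$.

For diagonal $E$, row $i$ of (7) reads

$$M_{ii}s_i=\xi_i(\rho_i-a_i),\qquad\rho_i=24\,(\xi_{i-1}e_{i-1}s_{i-1}+\xi_{i+1}e_is_{i+1}), \tag{15}$$

where terms containing $s_0$ or $s_{n+1}$ are omitted. On $S_j$ we have $|\rho_i|\le90\|s\|\le90\|g\|/\mu$. After reducing $\eta$, every near iteration has $a_j\le-3$, $|\rho_j|\le1$ and $t=1$. For these iterations,

$$|\xi_j^+|\ge(1+2/\kappa)\,|\xi_j|. \tag{16}$$

**Theorem 2.** *Let $M$ be the Gill–Murray matrix plus $\sigma\|g\|I$, with a fixed $\sigma\ge180/\mu$ and $\mu$ from Lemma 3(a). If $\|x_0\|\le r$ and $\omega>0$, then*

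$$\Big(c\log\frac1{\|x_0\|}\Big)^{2^{n-1}}<N\le\Big(C\log\frac1\omega\Big)^{2^{n-1}}.$$

**Proof.** The lower bound is (14). By (3), $M_{ii}-a_i\ge\sigma\|g\|$, while $|\rho_i|\le\sigma\|g\|/2$. So (15) shows that $\xi_i+s_i$ is $\xi_i$ times a factor of at least $\sigma\|g\|/(2\kappa)$. As $0<t\le1$, Lemma 2 gives, on $S_j$,

$$|\xi_i^+|\ge cD_j|\xi_i|\qquad(1\le i\le n). \tag{17}$$

Suppose that all components have modulus at least $\exp(-\Lambda)$ on entering stage $j$, with $\Lambda\ge1$. Each of the at most $J$ far iterations multiplies $|\xi_j|$ by at least $c\eta$, and each near iteration satisfies (16). Since $|\xi_j|\le3/2$ on $S_j$, the stage lasts at most $C\Lambda$ iterations. Throughout it, $D_j\ge|\xi_j|\ge\exp(-C\Lambda)$. By (17), all components have modulus at least $\exp(-C\Lambda^2)$ on leaving it.

Fix one $C\ge2$ valid in these estimates, and put $\Lambda_1=\log(1/\omega)$ and $\Lambda_{j+1}=C\Lambda_j^2$. Then

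$$N\le\sum_{j=1}^nC\Lambda_j=\sum_{j=1}^n(C\Lambda_1)^{2^{j-1}}\le(2C\Lambda_1)^{2^{n-1}}.\qquad\square$$

Without regularization, (15) does not prevent a step from annihilating a component. The proof of the next result shows that this is exceptional.

**Theorem 3.** *For MN with the Gill–Murray factorization, $2^{2^n}<N<\infty$ for almost every $x_0$ with $\|x_0\|\le r$.*

**Proof.** A stage that never ends has only finitely many far iterations. By (16), it must contain an iterate with $\xi_j=0$. It is therefore enough to show that, for almost every $x_0$, no iterate with $k<N$ has a zero component.

(a) We first show that the third term in (8) is never needed. Let $x\in S_j$ and $l\le j$, and let $v$ be a nearest vector of signs to $x_{<l}$. The vector $g_{<l}$ vanishes when $x_{<l}$ is replaced by $v$. Hence

$$\|g_{<l}\|\le Cw_l,\qquad\|g_{<l}-H_{<l,<l}(x_{<l}-v)\|\le Cw_l^2,\qquad|b_{l-1}|\le Cw_l .$$

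The first $l-1$ rows of (7) give $w_l(x^+)\le Cw_l(x)$. When $D_j$ is small, (10) and $t=1$ improve this to $w_l(x^+)\le CD_jw_l(x)$. We adjust $K$ and $\eta$, before applying Lemma 5, so that $w_l$ grows by at most a factor $K$ in far iterations and does not grow in near ones.

In the notation of the proof of Theorem 1, put $k_j=\tau_j+T(\ell_j)$ for each stage that is entered. Consider the iterates from $k_j$ to $k_{j+1}$, or the rest of stage $j$ if no further stage is entered. By (11)–(13), they satisfy

$$w_j\le K^{2J}\big(q^{T(\ell_j)}+3\exp(-\ell_j)\big)^{1/2},\qquad z_{j+1}\le K^J\exp(-\ell_j/2).$$

For $k\le k_1$ we have $w_1=0$ and $z_2\le\exp(-\ell_1/2)$. All these bounds tend to zero with $r$, uniformly in $j$ and $n$. By (6) and (9), $\theta_i^2/\beta^2\le\delta$ for all $k<N$ when $r$ is small.

(b) Each iteration therefore applies one of countably many rational maps $G$. Such a map is specified by $t$, a pivot order, and a choice $\Delta_i\in\{\delta,h_i,-h_i\}$ for every $i$. We claim that $\det G'$ is not identically zero.

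Since $H(0)=\operatorname{diag}(-4,2,\dots,2)$, the formula for $G$ is analytic near the origin. There $h_i=H_{ii}+O(\|x\|^4)$, so $M_{ii}$ equals $\delta$, $H_{ii}$ or $-H_{ii}$ up to $O(\|x\|^4)$. By (15), $s_i=\xi_i(\text{const}+O(\|x\|^2))$. Hence $\rho_i$ is a linear form in $u_{i-1},u_{i+1}$, up to $O(\|x\|^4)$. It follows that $G_i=\xi_iP_i/M_{ii}$, where

$$P_i=M_{ii}-ta_i+t\rho_i=P_i(0)+(\text{a linear form in }u_{i-1},u_i,u_{i+1})+O(\|x\|^4).$$

If $P_i(0)=0$, then either $\Delta_i=h_i$ and $t=1$, or $\Delta_i=\delta$. The coefficient of $u_i$ is $8$ in the first case and $-4t$ in the second, so it is nonzero.

Substitute $\xi_i=\varepsilon^{n+i}y_i$, and divide each $G_i$ by its lowest power of $\varepsilon$. Each $u_i$ has order at most $4n$ in $\varepsilon$, and the remainder has order at least $4n+4$. As $\varepsilon\to0$, the $i$th component therefore converges, with its derivatives, to a nonzero multiple of $y_i$, $y_i^3$ or $y_iy_{i-1}^2$. The limit map has a nonsingular triangular Jacobian at $(1,\dots,1)$, which proves the claim.

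Consequently each $G$ is a local diffeomorphism outside a null set, and preimages of null sets under $G$ are null. The preimages of the coordinate hyperplanes under all finite compositions of these maps thus form a null set. □

## 5. The adapted curvilinear search (ACS)

We now allow negative curvature. Assume that at every iterate, with constants independent of $n$:

**C4.** $g^Ts\le-c_1\|g\|^2$ and $\|s\|\le c_2\|g\|$.

**C5.** $\|d\|\le1$, $g^Td\le0$ and $d^THd\le0$. Moreover, $d^THd\le-c_3<0$ whenever $\|g\|\le1/10$ and $\lambda_{\min}(H)\le-3$.

Both follow from the hypotheses of [10, Lemma 2] when the constants there are independent of $n$. For C5 one may take a suitably signed unit eigenvector for $\lambda_{\min}(H)$ when this eigenvalue is negative, and $d=0$ otherwise. Condition C4 can be enforced by replacing $s$ with $-g$ whenever it fails. With $c_1=\min(1,1/\kappa)$ and $c_2=\max(1,1/\mu)$, this safeguard is never activated on the sets $S_j$. Thus MN and ACS can be compared with the same rule for $s$.

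Let $Q(d)=g^Td+\frac12d^THd$, and fix $\bar\tau_1,\bar\tau_2>0$. ACS applies the search (2) to one of the pairs $(s,d)$, $(s,0)$ and $(0,d)$. We need only two properties of its selection rule:

- it discards $d$ only if $g^Ts<\bar\tau_1Q(d)\|s\|$;
- it discards $s$ only if $g^Ts>\bar\tau_2Q(d)\|s\|$.

The following proof uses the familiar argument of a fixed decrease per iteration [3,12], arranged so that no constant depends on the size of the level set.

**Theorem 4.** *Under C4 and C5, ACS applied to (1) satisfies $N\le Cf(x_0)$ for every $x_0\in\mathbb R^n$. In particular, $N\le Cn$ when $\|x_0\|_\infty\le1$.*

**Proof.** We show that each iteration with $f(x)>1/2$ reduces $f$ by a constant. Put $\Gamma=\max(1,\|g\|)$ and $R=\max(1,\|x\|_\infty)$. If $|\xi_i|=R\ge2$, then (3) gives $|g_i|\ge3R^3$. So $R^3\le8\Gamma$ in all cases.

Let $(\bar s,\bar d)$ be the selected pair, and put $B=-g^T\bar s-Q(\bar d)$. The bracket in (2) is at most $-\alpha^2B$. Let $\mathcal E(\alpha)$ be the change in $f$ minus this bracket. Then $\alpha$ satisfies (2) whenever $\mathcal E(\alpha)\le(1-\gamma)\alpha^2B$, and the accepted $\alpha$ reduces $f$ by at least $\gamma\alpha^2B$. Also, Lemma 1 and C5 give

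$$|Q(d)|\ge c_3/2\qquad\text{if }\|g\|\le1/10. \tag{18}$$

(a) Suppose that $s$ is discarded. The selection rule and C4 give $|Q(d)|\ge c_1\|g\|/(c_2\bar\tau_2)$. Together with (18), this yields $B\ge c\Gamma$. By (4), $\mathcal E(\alpha)\le CR^3\alpha^3\le C\Gamma\alpha^3$. So both the accepted $\alpha$ and the decrease are bounded below by constants.

(b) Suppose that $s$ is kept, so that $B\ge c_1\|g\|^2$. If $\|g\|\le1/10$, then either $d$ is kept and $B\ge c_3/2$, or it is discarded and $\|g\|\ge\bar\tau_1c_3/2$. Hence $B\ge c\Gamma^2$ in all cases.

For $\alpha\le1/\Gamma$ the step has length at most $(1+c_2)\alpha$. By (4),

$$\mathcal E(\alpha)\le\alpha^3|s^TH\bar d|+\tfrac12\alpha^4|s^THs|+CR^3\alpha^3\le CR^4\Gamma\alpha^3\le C\Gamma^3\alpha^3.$$

The accepted $\alpha$ is therefore at least $c/\Gamma$, and the decrease is again at least a constant. □

## 6. Comparison of the algorithms

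Theorems 1 and 4 answer the question of the introduction.

**Corollary 1.** *Let MN satisfy C1–C3, and let ACS satisfy C4 and C5. On (1), from every $x_0$ with $\|x_0\|\le r$, ACS reaches $f\le1/2$ after at most $Cn$ searches and saves at least $2^{2^n}-Cn$ iterations over MN.*

The absence of negative curvature steps does not by itself explain this gap, as steepest descent shows.

**Lemma 6.** *Let $x_{k+1}=x_k-tg(x_k)$ with a fixed $t\in(0,1/60]$. If $\|x_0\|_\infty\le1$ and $\omega>0$, then $N\le C^n(1+\log(1/\omega))$.*

**Proof.** On $[-1,1]^n$, formula (3) gives $-16e_i\le a_i\le6$ and $\|H\|\le60$. Hence

$$\tfrac12|\xi_i|\le|\xi_i^+|\le|\xi_i|\big(1+16t(1-\xi_i^2)\big)\le1 .$$

So the cube is invariant, and every component of $x_k$ has modulus at least $2^{-k}\omega$. Each step reduces $f$ by at least $t\|g\|^2/2$. Since $f(x_0)\le4n$, at most $Cn$ iterations have $\|g\|>1/10$.

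The other iterations with $k<N$ form at most $Cn$ runs of consecutive indices. Within a run the steps have length at most $1/600$, so the index $j\le n$ of Lemma 1 does not change. Each step multiplies $|\xi_j|$ by at least $1+3t$. A run starting at iteration $k$ thus has length at most $C(1+k+\log(1/\omega))$. Iterating this estimate $Cn$ times proves the lemma. □

For $x_0$ uniformly distributed in the ball of radius $r$, each component has density at most $\sqrt n/r$. Hence $\omega\ge r2^{-n}$ with probability at least $1-2n^{3/2}2^{-n}$. Table 1 collects the bounds for such initial points.

**Table 1.** Iterations needed to reach $f\le1/2$ when $\|x_0\|\le r$ and $\omega\ge r2^{-n}$

| Algorithm | Bound | Source |
|---|---|---|
| ACS, under C4 and C5 | $N=O(n)$ | Theorem 4 |
| Steepest descent, fixed step $t\le1/60$ | $N\le2^{O(n)}$ | Lemma 6 |
| MN, under C1–C3 | $N>2^{2^n}$ | Theorem 1 |
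| MN, regularized as in Theorem 2 | $\log_2\log_2N=n+O(\log\log n)$ | Theorem 2 |

## 7. Conclusions

We have shown that $O(n)$ searches using negative curvature can replace more than $2^{2^n}$ modified Newton iterations, on a sparse polynomial without spurious local minimizers. On this example modified Newton methods are also far slower than steepest descent, because they almost eliminate the variable needed at the next saddle point. The exponent $2^{n-1}$ in (14) cannot be improved for this function over the class C1–C3.

The radius $r$ and the other constants have not been optimized, and they deteriorate as $\delta$ decreases. The results concern exact arithmetic without a stopping test. By (13), a test based only on the gradient would stop MN near a saddle point when $n$ is large.

Two questions remain open. For the unregularized Gill–Murray method we have proved that $N$ is finite almost everywhere in the ball, but not a matching upper bound. Also, Theorem 4 covers the normalization of $d$ used in the analysis of [10], and not the scaling $\|d\|=\|s\|$ used in its implementation.
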